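# Limits of QoS Prediction for Compositions of Separately Monitored FIFO Services

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well the response time of a service composition can be predicted when each elementary service is probed separately. We assume acyclic workflows of depth $k$ and time dependent first-in-first-out (FIFO) services, with arbitrary dependence between the services. There are three contributions. First, if response times may jump and $k\ge2$, no probe rate determines a composite quantile within any constant factor. Second, we find the best guarantee that survives. For deadlines $x>ky$, a safe estimate of the violation frequency at $x$ can be kept within a factor approaching $x/(x-(k-1)y)$ of the true frequency at $y$. No smaller factor is possible, and for $x<ky$ no finite factor is. Third, suppose response times are at most $H$ and finishing times have slopes in $[\alpha,\beta]$, where $0<\alpha<1<\beta$. For deterministic probing at mean spacing $\Delta\le H$, the minimax error for a fixed quantile is of order $H\ln(1+\rho^k\Delta/H)$, where $1/\ln\rho=1/\ln\beta+1/\ln(1/\alpha)$. The simulation of Geebelen et al. attains this order, so in this setting it can be improved by at most a constant factor.

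*Keywords:* QoS, SLA, Service Composition, Monitoring, Quantile Estimation, Lower Bounds.

## 1. Introduction

A provider of composite services has to judge many candidate compositions without running them. What it has is a log of probes for each elementary service. From these logs it must decide whether a composition will meet the deadline in a service level agreement (SLA). Geebelen et al. [5] formalize the decision as

$$\min\ (1-\tau)Pr(\text{Type I error})+\tau Pr(\text{Type II error}) \tag{1a}$$

$$\text{such that }\ Pr(\text{Type II error}\mid\text{accepted})\le1-\tau. \tag{1b}$$

Rejecting an execution that would be on time is a type I error, and accepting one that will be late is a type II error.

Their solution has two steps. It first replays the workflow on the logs, reading each response time from the probe closest to the simulated invocation time. It then learns a quantile estimator on the replayed series, with an online correction that steers the violation frequency to $1-\tau$. The attraction is that the services need not be independent. The guarantee, however, concerns the replayed series, and its distance from real executions is not analyzed.

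We determine this distance in the worst case, both for the replay and for every other use of such logs. The monitors we consider are *local*: the probe times for a service may depend on its own earlier responses, but not on those of other services. For FIFO services and a workflow of depth $k$, the results are as follows.

- **Services with cut-off times.** For $k\ge2$, no local monitor determines a composite quantile within a constant factor. For $k\ge3$, none gives a better worst-case value of (1a) than ignoring the logs. This includes randomized monitors of any rate.
- **The best remaining guarantee.** For $x>ky$, rounding invocation times upwards bounds the violation frequency at $x$ by a multiple of the true frequency at $y$. The multiple tends to $x/(x-(k-1)y)$ as the probes become dense, and this constant is optimal.
- **Services with bounded slopes and response times.** For deterministic local monitors we find the minimax error up to constant factors, for all depths and all mean probe spacings up to the response time bound. Accuracy comparable to that bound requires a probe rate exponential in $k$, and we identify the base.

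Section 2 discusses earlier work and Section 3 gives the intuition. Section 4 defines the model. Sections 5 and 6 treat the two classes of services, and Section 7 concludes.

## 2. Applicability & Related Work

Three lines of research are relevant to our question.

Firstly, composite QoS can be computed from distributions of the elementary services. Rosario et al. [14] and Hwang et al. [10] do so for independent services. The replay of [5] was introduced to remove that assumption. Our results measure how much of the dependence can be recovered from separate logs.

Secondly, the online correction of [5] is now known as quantile tracking [2] and is closely related to adaptive conformal inference [7]. Gui et al. [8] and Liu [13] study the price of enforcing long-run coverage. These works observe the quantity they predict. For a candidate composition that is never run, only its simulation is observed, so our bounds concern an error that arises before their methods apply.

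Thirdly, composition of FIFO functions is central to time dependent routing. The closest error analyses we know are those of Geisberger and Sanders [6] and Kolovský et al. [11], who control the propagation of approximation errors through maximal slopes. Multiplying by the largest slope at every stage gives an error of order $\beta^k\Delta$ in our setting. We lower the base to $\rho<\beta$ for quantiles and time averages, and prove that no estimator lowers it further. Kontogiannis and Zaroliagis [12] assume slope bounds on the end-to-end travel times, whereas we assume them only for the elementary services.

Several ingredients are borrowed. Losing a full period by narrowly missing each stage is the familiar worst case for chains of periodic tasks [4]. Rounding times to a grid is standard in time-expanded networks [3]. Lower bounds from indistinguishable inputs are standard in information-based complexity [15], and Proof 4 is a mixed forward-backward error analysis [9]. Theorem 1 is similar in spirit to the 123 theorem of Alon and Yuster [1], which also compares two length scales with a sharp constant. Our proofs do not depend on results from these works.

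## 3. Motivation

### 3.1. Running Example

Consider three services in sequence, each processing one batch per day. A request received by the cut-off time is returned at that day's release time, and a later request waits for the next day. Table 1 shows two such systems.

| Service | Cut-off (fast system) | Cut-off (slow system) | Release (both) |
|---|---|---|---|
| Imaging | 17:10 | 17:10 | 17:20 |
| Screening | 17:25 | 17:15 | 17:30 |
| Reporting | 17:35 | 17:25 | 17:40 |

*Table 1: Two systems with the same hourly log.*

Probes sent on the hour receive identical responses in both systems. Yet the fast composition always takes at most 24.5 hours, and the slow one always takes at least 48.5 hours. The two systems differ during only ten minutes per service per day, but the preceding service sends every real request into those ten minutes.

### 3.2. Single Request vs. Quantile Error

When response times change gradually, a small timing error can grow by a factor $\beta$ at each stage. To move a quantile, however, the error must affect a constant fraction of all requests. These must first be gathered into a gap between probes, and each stage can compress them by at most a factor $1/\alpha$. The worst case therefore spends about $m$ stages on compression and $k-m$ on expansion, with $\alpha^{-m}=\beta^{k-m}$. This common value is $\rho^k$. Section 6 makes the argument rigorous.

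## 4. QoS Considerations

### 4.1. Elementary Services

A *service* is a nondecreasing function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(t)\ge t$. A request sent at time $t$ finishes at $\varphi(t)$, and its response time is $d(t)=\varphi(t)-t$. Monotonicity is the FIFO property. It is not assumed in [5]. Our upper bounds use it, while our lower bounds also hold for any larger class of services.

### 4.2. Composite Services

A *workflow* is a finite directed acyclic graph of tasks, and a *system* assigns a separate service to each task. If the workflow starts at time $s$, tasks without predecessors are invoked at $s$. Every other task is invoked when its last predecessor finishes. This covers the sequence and parallel constructs of [5].

The *level* of a task is the largest number of tasks on a path ending in it, and the *depth* $k$ is the largest level. We write $\Phi(s)$ for the last finishing time and $D(s)=\Phi(s)-s$ for the composite response time. With $|\cdot|$ denoting Lebesgue measure, the violation frequency and the $\tau$-quantile, $0<\tau<1$, are

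$$V(x)=\limsup_{T\to\infty}\frac{|\{s\in[0,T]:D(s)>x\}|}{T},\qquad q_\tau=\inf\{x:V(x)\le1-\tau\}.$$

In the lower bounds we put services $\varphi_1,\dots,\varphi_k$ on a longest path and give all other tasks response time zero. Then $\Phi=\varphi_k\circ\dots\circ\varphi_1$, because any other path meets a subsequence of these services and finishes no later. Lower bounds for sequences thus hold for every workflow of depth $k$.

### 4.3. Monitors and Estimators

A *probe* of a service at time $t\ge0$ returns $\varphi(t)$ without disturbing the service. A *local monitor* chooses a finite or infinite sequence of probe times for each service. Each time is a function of the earlier responses of that service. A *randomized* monitor may also use a random seed, shared between services and independent of the system.

The *periodic monitor* probes at $0,\Delta,2\Delta,\dots$. A deterministic monitor has *rate at most* $1/\Delta$ if it sends each service at most $T/\Delta+o(T)$ probes in $[0,T]$.

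The *log* consists of the seed and of all probes and responses, past and future. An *estimator* is any function of the log. All rules are assumed measurable.

## 5. Simulated QoS for Services with Cut-Off Times

In this section services are arbitrary FIFO functions. For $y>0$ and $x\ge ky$, define

$$\kappa_k(x,y)=\frac{x}{x-(k-1)y}.$$

Section 5.1 shows that this factor can be approached, Section 5.2 shows that it cannot be beaten, and Section 5.3 returns to problem (1).

### 5.1. Upper Bound

We first need an inequality for the $k$-th iterate $\psi^k$ of a monotone map.

**Theorem 1.** *Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing, $y>0$ and $x\ge ky$. For every $T>0$,*

$$|\{s\in[0,T]:\psi^k(s)>s+x\}|\ \le\ \kappa_k(x,y)\,|\{t\in[0,T+x]:\psi(t)>t+y\}|. \tag{2}$$

**Proof 1.** Let $U$ be any bounded open set containing the set on the right, and put $z=x-ky$. Define

$$g(t)=\min\{u\ge t:u\notin U\}+y,\qquad S=\{s:g^k(s)>s+x\}.$$

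The map $g$ is nondecreasing and $g(t)\ge t+y$.

Suppose $s\in[0,T]\setminus S$. For $0\le j<k$, the point $u_j=g^{j+1}(s)-y$ lies in $[0,T+x]\setminus U$ and is at least $g^j(s)$. If $\psi^j(s)\le g^j(s)$, it follows that

$$\psi^{j+1}(s)\le\psi(u_j)\le u_j+y=g^{j+1}(s).$$

By induction, $\psi^k(s)\le s+x$. The set on the left of (2) is therefore contained in $S$.

Put $e(t)=g(t)-t-y$. This is zero outside $U$, and at most $|J|$ on a component $J$ of $U$. Every $s\in S\setminus U$ satisfies

$$z<g^k(s)-s-ky=\sum_{j=1}^{k-1}e(g^j(s)). \tag{3}$$

For $1\le j\le k-1$, say that $s$ *uses* the pair $(j,J)$ if $g^j(s)\in J$. In that case $g^{j+1}(s)=\sup J+y$, so the pair determines $g^k(s)$.

Partition $S\setminus U$ into classes according to the value of $g^k$. Each pair is used by at most one class. By (3) each class uses a pair, so there are countably many classes. Let $W_G$ be the sum of $|J|$ over the pairs used by class $G$. Then

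$$\sum_GW_G\le(k-1)|U|.$$

We bound $|G|$ in two ways. Since $g^k$ is constant on $G$ and the quantity in (3) lies in $(z,W_G]$, we have $|G|\le W_G-z$. Also $|G|\le y$. Indeed, if $s,s'\in G$ and $s'\ge s+y=g(s)$, then $g^k(s')\ge g^{k+1}(s)>g^k(s)$, a contradiction. A weighted average of the two bounds gives

$$|G|\le\frac{y}{y+z}(W_G-z)+\frac{z}{y+z}\,y=\frac{y}{y+z}W_G.$$

Hence

$$|S|\le|U|+\frac{(k-1)y}{y+z}|U|=\kappa_k(x,y)|U|.$$

Taking the infimum over $U$ proves (2). ∎

The *upper simulation* replaces each service by $\varphi^+(t)=\varphi(\Delta\lceil t/\Delta\rceil)$. For $t\ge0$ this can be read from the periodic log. Let $\Phi^+$ and $V^+$ be its finishing time and violation frequency.

**Theorem 2.** *For every system of depth $k$, every $y\ge0$ and every $x\ge k(y+\Delta)$,*

$$V(x)\le V^+(x)\le\kappa_k(x,y+\Delta)\,V(y).$$

**Proof 2.** The first inequality follows from $\varphi\le\varphi^+$ and monotonicity.

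A workflow started at $t$ invokes every task at time $t$ or later, so $\varphi(t)\le\Phi(t)$ for each of its services. With $\psi(t)=\Phi(t+\Delta)$, we get $\varphi^+\le\psi$ for every service. Since $\psi(t)\ge t$, induction on levels gives $\Phi^+\le\psi^k$.

Finally, $\psi(t)>t+y+\Delta$ holds exactly when $D(t+\Delta)>y$. Apply Theorem 1 with $y+\Delta$ in place of $y$, divide by $T$ and let $T\to\infty$. ∎

The bound does not depend on the number of parallel branches.

### 5.2. Lower Bound

**Theorem 3.** *Fix a workflow of depth $k\ge2$, a possibly randomized local monitor, and $x,y>0$. In each of the following cases there are two systems, fast and slow, whose logs coincide almost surely.*

*(a) If $x\ge ky$, $0<p\le1$ and $\epsilon>0$, they can be chosen with*

$$V_{slow}(x)\ge p,\qquad V_{fast}(y)\le p/\kappa_k(x,y)+\epsilon.$$

*(b) If $x<ky$, they can be chosen with $V_{slow}(x)>0$ and $V_{fast}(y)=0$.*

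**Proof 3.** *Construction.* Take $h>0$, $0<\delta\le y$ and offsets $0=c_0<c_1<\dots<c_k<\delta$. Batches run in the periods

$$N=\{m^2+j:\ m,j\in\mathbb Z_{\ge0},\ j\le2pm\}.$$

This set has density $p$. So does the set of $n$ with $n,\dots,n+k-1\in N$, since at most $k-1$ indices are lost for each $m$. In the fast system,

$$\varphi_i(t)=\max\big(\{t\}\cup\{nh+c_i:\ n\in N,\ (n-1)h+c_{i-1}<t\}\big). \tag{4}$$

The slow system has the same $\varphi_1$, and for $i\ge2$ replaces $<$ by $\le$ in (4). All these functions are services. The two versions of service $i$ differ only on $c_{i-1}+h\mathbb Z$.

*The logs.* Fix the seed and $c_i$. In either system and for any $c_{i-1}$, the response to a probe at $t$ belongs to the countable set $\{t\}\cup(c_i+h\mathbb Z)$. There are thus countably many possible finite histories for service $i$. All its probe times lie in a countable set $P_i$ that depends only on the seed and $c_i$.

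Choose the $c_i$ independently and uniformly in $((i-1)\delta/k,\ i\delta/k)$. For $i\ge2$, the event $c_{i-1}\in P_i+h\mathbb Z$ has probability zero. By Fubini's theorem we can fix offsets for which, for almost every seed, none of these events occurs. By induction on the probes, the two logs then coincide.

*The fast system.* Let $s\in((n-1)h,nh]$ with $n\ge0$, and let $n^*$ be the largest element of $N$ not exceeding $n$. Put $t_i=\max(s,n^*h+c_i)$. Since $t_{i-1}\le nh+c_{i-1}$, formula (4) gives $\varphi_i(t_{i-1})\le t_i$. Hence $\Phi(s)\le t_k$, and

$$D_{fast}(s)<nh-s+\delta\ \text{ if }n\in N,\qquad D_{fast}(s)<\delta\ \text{ otherwise}. \tag{5}$$

Consequently $V_{fast}(y)\le p\max(0,h+\delta-y)/h$.

*The slow system.* Let $s\in((n-1)h,nh]$ with $n,\dots,n+k-1\in N$. Service 1 finishes no earlier than $nh+c_1$. By induction, service $i$ finishes no earlier than $(n+i-1)h+c_i$. Thus

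$$D_{slow}(s)>(k-1)h+nh-s, \tag{6}$$

and $V_{slow}(x)\ge p\min(1,k-x/h)$.

For (a), take $h=x/(k-1)$ and $\delta=\min(y,\epsilon h)$, and note that $(h-y)/h=1/\kappa_k(x,y)$. For (b), take $p=1$, $x/k<h<y$ and $\delta=y-h$. ∎

**Corollary 1.** *Let $k\ge2$ and $x,y>0$. Suppose a local monitor and an estimator $\hat V$ satisfy $V(x)\le\hat V\le\kappa V(y)$ almost surely on every system, with $\kappa$ finite. Then $x\ge ky$ and $\kappa\ge\kappa_k(x,y)$. Conversely, if $x>ky$ and $\kappa>\kappa_k(x,y)$, the upper simulation has this property for all sufficiently small $\Delta$.*

Indeed, equal logs force $V_{slow}(x)\le\kappa V_{fast}(y)$ in Theorem 3, and $\epsilon$ is arbitrary. The converse is Theorem 2.

### 5.3. Consequences for SLA Compliance

**Corollary 2.** *Fix a possibly randomized local monitor and $0<\tau<1$.*

*(a) If $k\ge2$, then for every $M$ there are two systems with almost surely equal logs, one with $q_\tau\le1$ and one with $q_\tau\ge M$.*

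*(b) If $k\ge3$, then for every deadline $x>0$ there are two systems with almost surely equal logs, one meeting the deadline at every start time $s\ge0$ and one missing it at every such time.*

For (a), apply Theorem 3(a) with $y=1$ and $x=\max(M,k)$. Since $\kappa_k(x,1)>1$, we can choose $p>1-\tau$ and $\epsilon$ with $p/\kappa_k(x,1)+\epsilon\le1-\tau$. For (b), use (5) and (6) with $p=1$, $h=x/(k-1)$ and $\delta=y=x-h$.

In case (b), a decision rule accepts a given request with the same probability $a$ in both systems. Its cost (1a) in one of them is at least

$$\max\big((1-\tau)(1-a),\ \tau a\big)\ge\tau(1-\tau).$$

Accepting with probability $1-\tau$ attains this cost without any data. Constraint (1b) even forces $a=0$, so a composition that is never late must always be rejected. Online adaptation on the simulated series does not help, since that series is the same in both systems.

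One may try to improve matters by probing several services together.

**Corollary 3.** *Consider a sequence of $k$ services, and let each probe execute up to $r<k$ consecutive services, starting at times fixed in advance. Then Theorems 2 and 3 and Corollary 1 hold with $\lceil k/r\rceil$ in place of $k$.*

For the upper bound, treat blocks of at most $r$ services as single services and probe them periodically. For the lower bound, put the batch services at positions $1,r+1,2r+1,\dots$ and give the others response time zero. Each probe then meets at most one batch service, and invokes it at the probe's own start time.

## 6. QoS Prediction for Services with Bounded Slopes

We now exclude jumps. Fix $0<\alpha<1<\beta<\infty$ and $H>0$. A service is *regular* if

$$0\le d(t)\le H,\qquad \alpha(t'-t)\le\varphi(t')-\varphi(t)\le\beta(t'-t)\quad\text{for all }t<t'.$$

A system is regular if all its services are. For $0<\Delta\le H$, define $\rho$, $\zeta$ and $R$ by

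$$\frac1{\ln\rho}=\frac1{\ln\beta}+\frac1{\ln(1/\alpha)},\qquad \zeta=\frac{\rho^k\Delta}{H},\qquad R=H\ln(1+\zeta).$$

### 6.1. Upper Bound

The simulation of [5] uses $\tilde\varphi(t)=t+d(t^*)$, where $t^*$ is the periodic probe time closest to $t$. A tilde marks the quantities it produces.

**Theorem 4.** *There is a constant $C=C(\alpha,\beta)$ such that, for every regular system of depth $k$, every $0<\Delta\le H$ and every $0<\tau<1$,*

$$|\tilde q_\tau-q_\tau|\le CR,\qquad \limsup_{T\to\infty}\frac1T\int_0^T|\tilde D(s)-D(s)|\,ds\le CR.$$

**Proof 4.** For $t\ge0$ we have $t\le\tilde\varphi(t)\le t+H$ and $|\tilde\varphi(t)-\varphi(t)|\le\delta$, where $\delta=\max(1-\alpha,\beta-1)\Delta/2$. We charge early errors to the start time and late errors to the finishing time.

Fix integers $0\le m\le k'\le k$. Put $A=\delta\sum_{i=1}^m\alpha^{-i}$, $\lambda_0=-A$, and

$$\lambda_j=\begin{cases}\alpha\lambda_{j-1}+\delta,&1\le j\le m,\\ \beta\lambda_{j-1}+\delta,&m<j\le k',\\ \lambda_{j-1}+H,&k'<j\le k.\end{cases}$$

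The sequence is nondecreasing and $\lambda_m=0$. Write $B=\lambda_k$. We claim that for $s\ge0$,

$$\Phi(s-A)-B\le\tilde\Phi(s)\le\Phi(s+A)+B. \tag{7}$$

Compare the simulation started at $s$ with the real execution started at $s+A$. We show by induction that a task of level $j$ finishes at most $\lambda_j$ later in the simulation. By the induction hypothesis, or by the choice of $\lambda_0$, its invocation times satisfy $\tilde a\le a+\lambda_{j-1}$. If $j\le k'$, then

$$\tilde\varphi(\tilde a)\le\varphi(a+\lambda_{j-1})+\delta\le\varphi(a)+\lambda_j.$$

Here we use the lower slope bound for $j\le m$, where $\lambda_{j-1}\le0$, and the upper slope bound otherwise. If $j>k'$, then $\tilde\varphi(\tilde a)\le\tilde a+H\le\varphi(a)+\lambda_j$.

For the other side of (7), start the real execution at $s-A$, so that inductively $\tilde a\ge a-\lambda_{j-1}$. Use $\tilde\varphi(\tilde a)\ge\varphi(a-\lambda_{j-1})-\delta$ for $j\le k'$. For $j>k'$, use $\tilde\varphi(\tilde a)\ge\tilde a$ and $a\ge\varphi(a)-H$. Both give $\tilde\varphi(\tilde a)\ge\varphi(a)-\lambda_j$.

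Shifting the start time does not change $V$, so (7) gives $|\tilde q_\tau-q_\tau|\le A+B$. Since $\Phi$ is nondecreasing, it also gives

$$|\tilde D(s)-D(s)|\le2A+B+D(s+A)-D(s-A).$$

The last two terms cancel in the time average because $D$ is bounded.

It remains to bound $2A+B$. Let $\mu=\ln\rho/\ln(1/\alpha)$, so that $\alpha^{-\mu}=\beta^{1-\mu}=\rho$. Choose

$$k'=\min\big(k,\lfloor\log_\rho(H/\Delta)\rfloor\big),\qquad m=\lceil\mu k'\rceil.$$

Summing the geometric series gives

$$A\le\frac{\delta\rho^{k'}}{\alpha(1-\alpha)},\qquad B\le\frac{\delta\rho^{k'}}{\beta-1}+(k-k')H.$$

If $k'=k$, then $\zeta\le1$ and $\Delta\rho^{k'}=H\zeta\le R/\ln2$. Otherwise $\zeta>1$, so $\Delta\rho^{k'}\le H\le R/\ln2$, and $k-k'\le1+\log_\rho\zeta$. In both cases $2A+B\le CR$. ∎

### 6.2. Lower Bound

**Theorem 5.** *For $0<\tau<1$ there is a constant $c=c(\alpha,\beta,\tau)>0$ with the following property. For every workflow of depth $k\ge1$, every $0<\Delta\le H$ and every deterministic local monitor of rate at most $1/\Delta$, there are two regular systems with the same log whose $\tau$-quantiles differ by at least $cR$. Their response times also differ by at least $cR$ on a set of start times of upper density at least $1/5$.*

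**Proof 5.** Put

$$\eta=\tau/5,\qquad\gamma=\min(1-\alpha,\beta-1),\qquad w=\eta\Delta,\qquad K=4+\frac2{\gamma\eta}.$$

*Step 1: widths.* For a period $h$, put $\sigma=\gamma\eta\min(h,H)$. We look for widths $w_0,\dots,w_k\in[w,(1-\eta)h]$ and an index $1\le m\le k$ with

$$w_0=w_k=(1-\eta)h,\quad w_{m-1}=w_m=w,\quad \alpha\le\frac{w_j}{w_{j-1}}\le\beta,\quad|w_j-w_{j-1}|\le\sigma. \tag{8}$$

Suppose $h\ge\Delta$. Descend from $w_0$ to $w$ by steps $v\mapsto\max(w,\alpha v,v-\sigma)$. Pause for one step, and then ascend by $v\mapsto\min(w_0,\beta v,v+\sigma)$.

In each direction at most $h/\sigma$ steps have size $\sigma$. Any other step, except possibly the last in that direction, multiplies a width in $[w,\sigma/\gamma)$ by $\alpha$ or $\beta$. With $\ell=\ln(\sigma/(\gamma w))\ge0$, there are at most $\ell/\ln(1/\alpha)$ such steps in the descent and $1+\ell/\ln\beta$ in the ascent. Since $\sigma/(\gamma w)=\min(h,H)/\Delta$, the total number of steps is at most

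$$K\max(1,h/H)+\log_\rho\big(\min(h,H)/\Delta\big). \tag{9}$$

If this is at most $k$, repeating the final width gives (8). We choose $h$ as follows, noting that $R\le\rho^k\Delta$.

- If $k<K$, take $h=w/(1-\eta)$ and all $w_j=w$. Then (8) holds directly, and $h\ge\eta\rho^{-K}R$.
- If $k\ge K$ and $\zeta\le\rho^K$, take $h=\rho^{k-K}\Delta\in[\Delta,H]$. Then (9) equals $k$, and $h\ge\rho^{-K}R$.
- If $k\ge K$ and $\zeta>\rho^K$, take $h=(H/K)\log_\rho\zeta>H$. Then (9) equals $k$, and $R\le(\ln2+K\ln\rho)h$.

In every case (8) holds with $h\ge c'R$, where $c'>0$ depends only on $\alpha,\beta,\tau$.

*Step 2: the first system.* Let $L_j$ fix every point $nh$, $n\in\mathbb Z$, send $nh+w_{j-1}$ to $nh+w_j$, and be linear in between. For a shift $\theta\in[0,h)$, define

$$\varphi_j(t)=L_j\big(t-\theta-(j-1)H/2\big)+\theta+jH/2.$$

Its slopes are $w_j/w_{j-1}$ and $(h-w_j)/(h-w_{j-1})$. The first lies in $[\alpha,\beta]$ by (8). The second differs from 1 by at most $\sigma/(\eta h)\le\gamma$. The response time differs from $H/2$ by at most $\sigma\le H/2$. The service is therefore regular.

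Since $w_k=w_0$, the map $L_k\circ\dots\circ L_1$ is the identity, and $D(s)=kH/2$ for all $s$. Service $m$ is $t\mapsto t+H/2$ for every $\theta$, so its probe times do not depend on $\theta$.

*Step 3: the second system.* Consider the disjoint windows

$$I_n=\theta+(m-1)H/2+nh+[0,w].$$

For uniform $\theta$, a given probe of service $m$ falls in a window with probability $w/h$. Among $I_0,\dots,I_{N-1}$, the expected fraction containing such a probe is thus at most $w/\Delta+o(1)=\eta+o(1)$. By Fatou's lemma we can fix $\theta$ such that the lower limit of this fraction is at most $\eta$.

On each unprobed window, add $\gamma\,\mathrm{dist}(t,\mathbb R\setminus I_n)$ to $\varphi_m(t)$. The new slopes are $1\pm\gamma$ and the increase is at most $w/2\le H/2$, so the service remains regular. By induction on the probes, the log does not change.

*Step 4: the gap.* Let $s=\theta+nh+uw_0$ with $0\le u\le1$. In the first system the request leaves service $j$ at $\theta+nh+jH/2+uw_j$. If $I_n$ is unprobed, the modified service replaces $u$ by $u+\gamma\min(u,1-u)\in[0,1]$, and the later services preserve this new value. For $\eta\le u\le1-\eta$, the composite response time therefore increases by at least

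$$\gamma\eta(1-\eta)h. \tag{10}$$

These start times have upper density at least $(1-\eta)^2(1-2\eta)\ge1-4\eta$. This exceeds both $1-\tau$ and $1/5$. Hence the $\tau$-quantile also increases by at least (10), and we take $c=\gamma\eta(1-\eta)c'$. ∎

**Corollary 4.** *For regular systems and deterministic local monitors of rate at most $1/\Delta$, where $\Delta\le H$, the minimax error in $q_\tau$ is $\Theta(R)$. So is the minimax time-averaged pinball loss for estimating $D(s)$ from the log. The constants depend only on $\alpha,\beta,\tau$, and the simulation of [5] attains both orders.*

The pinball loss $l_\tau(u)=\max(\tau u,(\tau-1)u)$ underlies the first performance indicator of [5]. The upper bounds follow from Theorem 4 and $l_\tau(u)\le|u|$. The lower bounds follow from Theorem 5, since any common estimate $f$ of two values $D,D'$ satisfies

$$l_\tau(D-f)+l_\tau(D'-f)\ge\min(\tau,1-\tau)|D-D'|.$$

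### 6.3. Seasonal Services and Randomized Monitors

Theorem 5 concerns deterministic monitors. For randomized monitors we bound the total number of probes, even when the seasonality is known.

**Corollary 5.** *There are $\epsilon>0$ and $k_0$, depending only on $\alpha,\beta,\tau$, such that the following holds for every workflow of depth $k\ge k_0$. Suppose the services are regular and their response times are known to have period $H$. Then $\Theta(\rho^k)$ probes per service are necessary and sufficient for a randomized local monitor to estimate $q_\tau$ within $\epsilon H$, with probability at least $2/3$ on every such system.*

Take $k_0=\lceil K\rceil$ and $\epsilon=\gamma\eta(1-\eta)/3$. For sufficiency, $M=\lceil C\rho^k/\epsilon\rceil$ equally spaced probes in one period determine the periodic log with $\Delta=H/M$. Theorem 4 bounds the error by $C\rho^k\Delta\le\epsilon H$.

For necessity, use Proof 5 with $\Delta=\rho^{K-k}H$, so that $h=H$. Choose $\theta$ uniformly and modify *every* window. Both systems have period $H$, and by (10) their quantiles differ by at least $3\epsilon H$. With at most $M$ probes per service, their logs differ with probability at most $Mw/h=M\eta\rho^{K-k}$. Success on both systems requires this to be at least $1/3$. Hence $M\ge\rho^{k-K}/(3\eta)$.

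Table 2 compares the optimal base with the base $\beta$ of stagewise error propagation.

| Slope bound on $d$ | $\beta$ | $\rho$ | $\beta^{20}$ | $\rho^{20}$ |
|---|---|---|---|---|
| $\pm0.1$ | 1.1 | 1.051 | 6.7 | 2.7 |
| $\pm0.5$ | 1.5 | 1.292 | $3.3\cdot10^3$ | $1.7\cdot10^2$ |
| $\pm0.9$ | 1.9 | 1.652 | $3.8\cdot10^5$ | $2.3\cdot10^4$ |

*Table 2: Growth with depth. Constant factors, which we have not optimized, are omitted.*

## 7. Conclusion & Future Work

We have determined how far the replay of separately monitored FIFO services can be improved in the worst case. For regular services and deterministic local monitors, it is optimal up to a constant factor, and its error grows as $\rho^k\Delta$ until it reaches the scale of one response time. With cut-off times and depth at least two, no local monitor approximates a composite quantile within a constant factor. A safe estimate must then concede a factor $k$ in the deadline and a factor $x/(x-(k-1)y)$ in the violation frequency. The upper simulation approaches both limits.

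The lower bounds do not apply to probes that follow a request through the entire composition, and they do not say how often the bad alignments occur in deployed systems. Two mathematical questions remain: the exact constant in Corollary 4, and the corresponding lower bounds for loops, in which several tasks must share one service.
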